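# Representations of Sublinear Size for Finite Varieties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the size of exact convex formulations for minimizing a polynomial over a finite set $F$. Combinatorial moment matrices give a semidefinite formulation of order at least $|F|$. We show that, when the objectives lie in a space of fixed dimension $r$, a linear program with $O_r(|F|^{1-\varepsilon_r})$ inequalities suffices for every $F$. This covers polynomials of bounded degree in a bounded number of variables. The underlying result is that a nonnegative matrix of rank at most $r$ with $N$ columns has nonnegative rank at most $(5r)^{3r}N^{1-\varepsilon_r}$. Thus, in each fixed dimension, all polytopes with $N$ vertices or $N$ facets have sublinear extension complexity, with a power saving. To our knowledge, an $o(N)$ bound was known only for polygons. The constant $\varepsilon_r>0$ comes from Ramsey's theorem and is very small.

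## 1 Introduction

Let $\mathcal I\subseteq\mathbb R[x_1,\dots,x_n]$ be a radical ideal whose complex variety $V$ is finite. Let $F$ be a nonempty set of real points of $V$, typically those satisfying some polynomial inequalities. We consider the problems

$$p^*:=\min\ f(x)\ \text{ s.t. } x\in F, \tag{1}$$

where $f$ ranges over a linear space $\mathcal L$ of polynomials with basis $1,\varphi_1,\dots,\varphi_{r-1}$. Solving them amounts to optimizing linear functions over the polytope

$$P_{\mathcal L}:=\operatorname{conv}\big((\varphi_1(v),\dots,\varphi_{r-1}(v))\mid v\in F\big). \tag{2}$$

Using one nonnegative variable per point gives a formulation of size $|F|$. The question treated here is whether one can always do substantially better than listing the points.

**Algebraic representations.** Laurent [14] reformulates (1) as a semidefinite program whose matrices are indexed by a basis of $\mathbb R[x_1,\dots,x_n]/\mathcal I$. These matrices have order $|V|$. She identifies this size as the main drawback of the formulation, and studies when smaller principal submatrices remain exact ([14], Section 4). Smaller exact formulations are known for special sets $F$, for instance in the presence of a group structure [5] or for equally spaced points on a line [2].

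Some restriction on $\mathcal L$ is needed for a general result. If $\mathcal L$ induces all functions on $F$, then $P_{\mathcal L}$ is a simplex, and order $|F|$ is necessary [10]. For objectives of low degree in a growing number of $0/1$ variables, there are strong lower bounds on the size of semidefinite formulations [12, 15]. We therefore fix the dimension $r$ of $\mathcal L$, and make no assumption on $F$.

**Geometric representations.** For fixed $r$, the question concerns the extension complexity of polytopes of bounded dimension. It is already difficult in the plane, where it goes back to a question of Beasley and Laffey [1] on matrices of rank three. Fiorini, Rothvoß and Tiwary [7] show that generic $N$-gons need at least $\sqrt{2N}$ inequalities. Shitov proves that $\lceil 6N/7\rceil$ inequalities suffice for every $N$-gon [19], and later that $O(N^{2/3})$ suffice [20].

Kwan, Sauermann and Zhao [13] investigate how far the dimension of a polytope controls its extension complexity. They obtain the order $\sqrt N$ for random polytopes of fixed dimension, and the bound $O(\sqrt N)$ for polygons inscribed in a circle. They also construct polytopes of dimension $N^{o(1)}$, with at most $N$ vertices, that need $N^{1-o(1)}$ inequalities. For arbitrary polytopes of a fixed dimension $d\ge3$, we know of no earlier bound $o(N)$, for either linear or semidefinite formulations.

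In this paper we prove such a bound in every dimension, with a power saving. For each $r\geq2$ there is an $\varepsilon_r>0$ such that every nonnegative matrix $A$ with $N$ columns and rank at most $r$ satisfies

$$\operatorname{rank}_+A\ \le\ (5r)^{3r}N^{1-\varepsilon_r}. \tag{3}$$

Consequently $P_{\mathcal L}$ is a projection of a polytope with at most $(5r)^{3r}|F|^{1-\varepsilon_r}$ facets. No genericity, separation or bit size condition is imposed on the points. A power of $N$ is unavoidable: the exponent in (3) is at least $1/2$ when $r\ge3$ [7], and generic polygons need semidefinite formulations of order $\Omega(N^{1/4})$ [11]. Our value of $\varepsilon_r$ is far too small for computation, and we do not claim that it is close to optimal.

### 1.1 Preliminaries: Extensions and nonnegative rank

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of facets of a polytope having $P$ as an affine image. The *nonnegative rank* $\operatorname{rank}_+A$ of a nonnegative matrix $A$ is the least number of nonnegative vectors whose conic hull contains all rows of $A$. It is invariant under transposition and under positive scaling of rows and columns. It is subadditive when $A$ is written as a sum of nonnegative matrices, or is partitioned into blocks.

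**Theorem 1** [21] *Let $P$ be a polytope of dimension $d\ge1$. Its slack matrix, whose entries are the slacks of the facet inequalities at the vertices, has rank $d+1$ and nonnegative rank $\operatorname{xc}(P)$.*

The next lemma is a standard discretization argument.

**Lemma 2** *A matrix of rank at most $r$ with all entries in $[1,8]$ has nonnegative rank at most $(8r)^r$.*

**Proof.** Let $s$ be the rank, and choose an $s\times s$ submatrix whose determinant has maximum absolute value. By Cramer's rule, every column of the matrix is a combination of the $s$ chosen columns with coefficients in $[-1,1]$. Hence there are row vectors $\beta_1,\dots,\beta_s$ with entries in $[-1,1]$ such that every row equals $\sum_l\alpha_l\beta_l$ for some $\alpha\in[1,8]^s$.

Write $\alpha$ as a convex combination of the corners $\alpha'$ of a cell of the grid $(\frac1r\mathbb Z\cap[1,8])^s$. Each vector $\sum_l\alpha'_l\beta_l$ differs from the row by at most $s/r\le1$ in every entry, and is therefore nonnegative. The grid has $(7r+1)^s\le(8r)^r$ points. ∎

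### 1.2 Preliminaries: Combinatorial tools

We write $[k]:=\{1,\dots,k\}$. Throughout, $r\ge2$ is an integer and

$$Q:=4r,\qquad t:=r^{10}. \tag{4}$$

Three classical facts will be used.

- A sequence of more than $k^2$ distinct real numbers has a monotone subsequence of length $k+1$ (Erdős and Szekeres [4]).
- Given $k$, $\ell$ and a number of colors, every coloring of the $k$-subsets of a sufficiently large finite set is constant on the $k$-subsets of some $\ell$-subset (Ramsey [18]).
- The signs of $h$ affine functions on $\mathbb R^r$ form at most $(2h+1)^r$ vectors in $\{+,-,0\}^h$. Indeed, the maximum number $\phi(h,r)$ of such vectors satisfies $\phi(h,r)\le\phi(h-1,r)+2\phi(h-1,r-1)$.

We also need a perfect hash family (see [8]).

**Lemma 3** *There is a collection $\mathcal S$ of at most $10r^4$ nonempty subsets of $[t]$ with the following property. For every $E\subseteq[t]$ with $|E|\le r-1$, there are pairwise disjoint sets $S(E,i)\in\mathcal S$ $(i\in E)$ such that $i\in S(E,i)$.*

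**Proof.** A random map $[t]\to[r^2]$ fails to be injective on a given $(r-1)$-set with probability at most $1/2$. There are at most $t^{r-1}<2^{10r^2}$ such sets. Hence one can choose $10r^2$ maps so that, for every $E$, one of them is injective on $E$. Let $\mathcal S$ consist of their nonempty fibers. ∎

We fix $\mathcal S$ and the sets $S(E,i)$. Note that $S(E,i)\cap E=\{i\}$.

### 1.3 Contents of the paper

To prove (3), it suffices to find one set of columns on which a large saving is possible, remove it, and repeat. This set will consist of many groups of equal size. On most groups, a given row is close to a multiple of one of a few fixed vectors, so that Lemma 2 applies. On the remaining groups the row must be reproduced entry by entry. We do this with generators that are shared by many groups, and then correct for their unwanted contributions. The idea of sharing generators and correcting afterwards comes from Shitov [20] and from Kwan, Sauermann and Zhao [13].

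The difficulty is to weight the shared generators so that the correction is nonnegative, although the entries may have arbitrary orders of magnitude. In Section 2 we find, in any family of vectors, a structure that we call a *staircase*. It is a positive fraction version of Pór's universality theorem [17]. We then prove the key step, Lemma 11: weights already chosen inside the groups of a staircase can be combined in fewer than $r^2$ ways that together serve all linear forms.

In Section 3 we nest staircases in a tree. Each level saves a factor of two, which leads to (3) (see Theorem 15). Section 4 contains the consequences for polytopes and for problem (1).

## 2 Staircases in a Finite Family of Vectors

### 2.1 Finding a staircase

Families of vectors are indexed, so repetitions are allowed. Let $U$ be a subspace of $\mathbb R^r$ of dimension $s\ge1$, with coordinates $\xi_1,\dots,\xi_s$ (that is, a basis of its dual space). For $u,v\in U$ having no zero coordinate, set

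$$\rho_l(u,v):=\frac{|\xi_l(v)|}{|\xi_l(u)|},$$

and write

$$u\prec v\quad\text{if}\quad\rho_{l+1}(u,v)\ge Q\,\rho_l(u,v)\ \text{ for } l=1,\dots,s-1. \tag{5}$$

As $\rho_l(u,w)=\rho_l(u,v)\rho_l(v,w)$, the relation $\prec$ is transitive. It is unaffected by rescaling $u$ or $v$. It is irreflexive when $s\ge2$, and it holds for all nonzero $u,v$ when $s=1$. When a family appears on one side of $\prec$, the relation is required for each of its members.

**Definition 4** *A* staircase *in a family $X$ of vectors of $\mathbb R^r$ consists of a subspace $U$ with coordinates, pairwise disjoint nonempty subfamilies $G_1,\dots,G_t$ of $X$ lying in $U$, and vectors $a_i,b_i,c_i\in U$ $(i\in[t])$, such that*

$$a_1\prec G_1\prec b_1\prec c_1\prec a_2\prec G_2\prec b_2\prec c_2\prec\dots\prec a_t\prec G_t\prec b_t\prec c_t. \tag{6}$$

*The families $G_i$ are its* groups.

**Example 5** *The univariate case.* Let $X$ consist of the vectors $(1,x,\dots,x^{r-1})$ for $(2Q+3)^{4t}K$ distinct real nodes $x$. Cut the nodes into $2Q+3$ consecutive blocks of equal size, and let $B_1$ be a block of smallest diameter $\delta$. On one side of $B_1$ there are at least $Q+1$ blocks. The outermost of these, $H_1$, is at distance at least $Q\delta$ from $B_1$. Repeat this inside $B_1$ to obtain $B_2$ and $H_2$, and continue up to $B_{4t}$ and $H_{4t}$.

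Choose $o\in B_{4t}$ and use the coordinates $(x-o)^{l-1}$ $(l\in[r])$. For $x'\in H_j$ and $x\in H_{j+1}$ we have $|x'-o|\ge Q|x-o|>0$. Therefore $H_{4t}\prec\dots\prec H_1$, and $X$ contains a staircase with groups of size $K$.

We now show that every family contains a staircase whose groups have proportional size. We start in the plane.

**Lemma 6** *Let $[\cdot,\cdot]$ be a nonzero alternating form on a real plane. Every sequence of $(2Q+2)^2$ pairwise linearly independent vectors has a subsequence $p,u,v,q$ such that*

$$\big|[p,v]\,[u,q]\big|\ \ge\ Q\,\big|[p,u]\,[v,q]\big|. \tag{7}$$

**Proof.** Inequality (7) is invariant under rescaling the vectors and under reversing their order. In a suitable basis we may thus assume that all vectors have the form $(1,x)$, and identify them with distinct real numbers. Then $[u,v]$ is a fixed multiple of $v-u$.

Take a monotone subsequence of length $2Q+2$, and let $p,u$ be consecutive terms at the smallest distance. Up to reversal, at least $Q$ terms come after $u$. Let $v,q$ be the last two terms. Then $|v-p|\ge Q|u-p|$ and $|q-u|\ge|q-v|$. ∎

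The next lemma is a form of Pór's theorem [17]; see also [3]. We include a proof because we need the coordinates to be determined by terms of the sequence. Given $p_1,\dots,p_{s-1},q_1,\dots,q_{s-1}\in\mathbb R^s$, define

$$\xi_l(w):=\det(p_1,\dots,p_{l-1},w,q_l,\dots,q_{s-1})\qquad(l\in[s]). \tag{8}$$

Call a sequence $(p_1,\dots,p_{s-1},u_1,\dots,u_{4t},q_1,\dots,q_{s-1})$ *good* if the forms (8) are coordinates on $\mathbb R^s$ for which $u_1\prec\dots\prec u_{4t}$.

**Lemma 7** *For $2\le s\le r$ there is an integer $M$ such that every sequence of $M$ vectors of $\mathbb R^s$, any $s$ of which are linearly independent, has a good subsequence.*

**Proof.** Color each subsequence $(p_1,\dots,p_{s-1},u,v,q_1,\dots,q_{s-1})$ by the set of indices $l\in[s-1]$ for which the forms (8) satisfy

$$|\xi_{l+1}(v)\,\xi_l(u)|\ \ge\ Q\,|\xi_{l+1}(u)\,\xi_l(v)|. \tag{9}$$

For $M$ large, Ramsey's theorem gives a subsequence $H$ of length $4t+2s+s(2Q+2)^2$ on which the color is constant. We claim that this color is $[s-1]$.

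Fix $l\in[s-1]$. Let $p_1,\dots,p_{l-1}$ be the first terms of $H$, and let $q_{l+1},\dots,q_{s-1}$ be its last terms. Modulo these $s-2$ vectors, the other terms are pairwise independent vectors of a plane, which carries the alternating form

$$[u,v]:=\det(p_1,\dots,p_{l-1},u,v,q_{l+1},\dots,q_{s-1}).$$

Apply Lemma 6 to every $s$th of these other terms, and call the four resulting vectors $p_l,u,v,q_l$. There is room in $H$ to choose $p_{l+1},\dots,p_{s-1}$ between $p_l$ and $u$, and $q_1,\dots,q_{l-1}$ between $v$ and $q_l$. Now $\xi_l(w)=[w,q_l]$ and $\xi_{l+1}(w)=[p_l,w]$, so (7) is precisely (9). This proves the claim.

Take any subsequence $(p_1,\dots,p_{s-1},u_1,\dots,u_{4t},q_1,\dots,q_{s-1})$ of $H$. No $\xi_l$ vanishes at any $u_j$. Moreover, $\xi_l(p_j)=0$ for $j<l$, and $\xi_l(p_l)\ne0$ for $l<s$. Thus the values of $\xi_1,\dots,\xi_s$ at $p_1,\dots,p_{s-1},u_1$ form a nonsingular triangular matrix, and these forms are coordinates. By the claim, the subsequence is good. ∎

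We pass from single vectors to large groups by the counting argument that Pach and Solymosi [16] use for the positive fraction Erdős–Szekeres theorem.

**Proposition 8** *There is an integer $D=D(r)$ such that, for every integer $K\ge1$, every family of at least $DK$ nonzero vectors of $\mathbb R^r$ contains a staircase with groups of size $K$.*

**Proof.** By induction on $s$, we find a constant $D_s$ that works for families $X$ lying in a subspace $U$ of dimension $s$. For $s=1$ any $t$ disjoint groups will do, so $D_1:=t$.

Let $s\ge2$, identify $U$ with $\mathbb R^s$, take $M$ from Lemma 7, and set

$$D_s:=\max(2M^sD_{s-1},\,2^{M+1}).$$

If a linear hyperplane of $U$ contains at least $|X|/(2M^s)$ members of $X$, the induction hypothesis applies to them.

Otherwise, draw $M$ members of $X$ independently and uniformly. A given draw lies in the span of $s-1$ other given draws with probability at most $1/(2M^s)$. So, with probability at least $1/2$, any $s$ of the draws are linearly independent, and there is a good subsequence. There are at most $2^M$ choices for its positions. Hence a uniformly random sequence of $4t+2s-2$ members of $X$ is good with probability at least $\gamma:=2^{-M-1}$.

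Name its $4t$ middle terms $a_1,g_1,b_1,c_1,\dots,a_t,g_t,b_t,c_t$. We can fix all terms other than $g_1,\dots,g_t$ so that the conditional probability of being good is at least $\gamma$. This fixes the coordinates (8). The families $X_i:=\{v\in X\mid a_i\prec v\prec b_i\}$ then satisfy

$$\prod_{i=1}^t\frac{|X_i|}{|X|}\ge\gamma.$$

Thus $|X_i|\ge\gamma|X|\ge K$ for all $i$. The $X_i$ are pairwise disjoint, since $\prec$ is transitive and irreflexive. Any subfamilies $G_i\subseteq X_i$ of size $K$ form a staircase. Finally, set $D:=D_r$. ∎

### 2.2 Linear forms along a staircase

Fix a staircase and a linear form $f$ on $\mathbb R^r$. Write its restriction to $U$ as $\sum_l f_l\xi_l$. For $u\in U$, set

$$\hat f(u):=\max_l|f_l\,\xi_l(u)|,$$

and let $\lambda(u)$ be the smallest index attaining this maximum. Clearly $|f(u)|\le r\hat f(u)$. If $u\prec v$, then

$$\lambda(u)\le\lambda(v), \tag{10}$$

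$$\rho_{\lambda(u)}(u,v)\,\hat f(u)\ \le\ \hat f(v)\ \le\ \rho_{\lambda(v)}(u,v)\,\hat f(u). \tag{11}$$

Indeed, passing from $u$ to $v$ multiplies the $l$th term by $\rho_l(u,v)$, which increases with $l$. This gives (10). Following the terms with indices $\lambda(u)$ and $\lambda(v)$ gives (11).

**Definition 9** *An index $i\in[t]$ is* critical *for $f$ if $\lambda(a_i)<\lambda(b_i)$. Its* type *is then the pair $(\lambda(a_i),\lambda(b_i))$.*

**Lemma 10** *At most $r-1$ indices are critical for $f$. If $i$ is not critical and $l:=\lambda(a_i)$, then every $v\in G_i$ satisfies*

$$\hat f(v)=|f_l\,\xi_l(v)|\quad\text{and}\quad\tfrac12\hat f(v)\le|f(v)|\le2\hat f(v). \tag{12}$$

**Proof.** The first assertion follows from (6) and (10).

Let $i$ be noncritical and $v\in G_i$. The $l$th term is maximal at both $a_i$ and $b_i$. As $a_i\prec v$, every term of smaller index is, at $v$, at most $1/Q$ times the $l$th term in absolute value. As $v\prec b_i$, the same holds for every term of larger index. Since $r/Q=1/4$, we obtain (12). ∎

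In the next lemma, the scalars depend on a type but not on the form $f$. Moreover, the vectors inside each $T_k$ may have been rescaled arbitrarily. This is what will allow us to iterate.

**Lemma 11** *Let $1\le l<l'\le s$. For $k\in[t]$, let $T_k$ be a nonempty finite family of positive multiples of members of $G_k$. There are scalars $\theta_1,\dots,\theta_t>0$ such that, for every linear form $f$ and every index $i$ that is critical for $f$ with type $(l,l')$,*

$$Q\,\theta_i\min_{u\in T_i}\hat f(u)\ \le\ \theta_j\min_{u\in T_j}\hat f(u)\qquad\text{for all } j\ne i. \tag{13}$$

**Proof.** Rescale $c_1,T_2,c_2,T_3,\dots,T_t$, in this order and each by a single positive factor, so that

$$\min_{u\in T_k}|\xi_l(u)|=|\xi_l(c_k)|,\qquad|\xi_{l'}(c_k)|=\min_{u\in T_{k+1}}|\xi_{l'}(u)|\qquad(k<t). \tag{14}$$

Let $\theta_k$ be the factor applied to $T_k$, with $\theta_1=1$. We work with the rescaled vectors. Given $f$ and $i$, put $m_k:=\min_{u\in T_k}\hat f(u)$. We must show that $Qm_i\le m_j$ for $j\ne i$.

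Suppose first that $i\le k<t$. By (10), we have $\lambda\ge l$ on $T_k$, and $\lambda(c_k)\ge l'$. By (14), some $u\in T_k$ has $\rho_l(u,c_k)=1$, and every $v\in T_{k+1}$ has $\rho_{l'}(c_k,v)\ge1$. The left inequality in (11) gives

$$m_k\le\hat f(u)\le\hat f(c_k)\le\hat f(v).$$

Hence $m_k\le m_{k+1}$. For $k=i$, passing through $b_i$ improves the middle inequality:

$$\hat f(c_i)\ \ge\ \rho_{l'}(b_i,c_i)\,\rho_l(u,b_i)\,\hat f(u)\ \ge\ Q\,\rho_l(u,c_i)\,\hat f(u)=Q\hat f(u).$$

Thus $Qm_i\le m_{i+1}\le\dots\le m_t$.

Suppose now that $1\le k<i$. Then $\lambda\le l'$ on $T_{k+1}$, and $\lambda(c_k)\le l$. By (14), some $u\in T_{k+1}$ has $\rho_{l'}(c_k,u)=1$, and every $v\in T_k$ has $\rho_l(v,c_k)\le1$. The right inequality in (11) gives

$$m_{k+1}\le\hat f(u)\le\hat f(c_k)\le\hat f(v).$$

Hence $m_{k+1}\le m_k$. For $k=i-1$, passing through $a_i$ yields

$$\hat f(u)\ \le\ \rho_{l'}(a_i,u)\,\rho_l(c_{i-1},a_i)\,\hat f(c_{i-1})\ \le\ Q^{-1}\rho_{l'}(c_{i-1},u)\,\hat f(c_{i-1})=Q^{-1}\hat f(c_{i-1}).$$

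Thus $Qm_i\le m_{i-1}\le\dots\le m_1$. ∎

## 3 A Nonnegative Factorization of Sublinear Size

Let $A$ be a nonnegative matrix of rank at most $r$ without zero columns. Using a rank factorization, we view its columns as a family $X$ of nonzero vectors $v\in\mathbb R^r$, and its rows as linear forms $f$. The entries of $A$ are the numbers $f(v)\ge0$.

### 3.1 Weights on a tree of staircases

Let $K,L\ge1$ be integers with $|X|\ge D^LK$. Words of length at most $L$ over the alphabet $[t]$ are called *nodes*, and those of length $L$ are *leaves*.

Start with $X_\emptyset:=X$ and apply Proposition 8 repeatedly. For each node $\nu$ of length $h<L$, this gives a staircase in $X_\nu$ whose groups $X_{\nu1},\dots,X_{\nu t}$ have size $D^{L-h-1}K$. We call it the staircase at $\nu$. For each leaf $\tau$, enumerate the members of $X_\tau$ arbitrarily as $v_{\tau,1},\dots,v_{\tau,K}$. Set

$$Y:=\big(v_{\tau,z}\mid\tau\in[t]^L,\ z\in[K]\big),\qquad\text{so that } |Y|=t^LK. \tag{15}$$

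**Definition 12** *A* label *is a triple $(S,l,l')$ with $S\in\mathcal S$ and $1\le l<l'\le r$. A* pattern *is a sequence $\pi=((S_h,l_h,l'_h))_{h\in[L]}$ of labels. Its* box *is the set of leaves $\operatorname{Box}(\pi):=S_1\times\dots\times S_L$.*

There are at most $5r^6\le t/2$ labels, and hence at most $(t/2)^L$ patterns.

Given a pattern $\pi$ and $z\in[K]$, we construct for each node $\nu$ a nonempty family $T_\nu$ of positive multiples of members of $X_\nu$. For a leaf $\tau$, let $T_\tau$ consist of $v_{\tau,z}$ alone. For a node $\nu$ of length $h-1$, apply Lemma 11 to the staircase at $\nu$, the pair $(l_h,l'_h)$ and the families $T_{\nu1},\dots,T_{\nu t}$. (If $l'_h$ exceeds the dimension of this staircase, take all $\theta_k=1$.) Set

$$T_\nu:=\bigcup_{k\in S_h}\theta_kT_{\nu k}. \tag{16}$$

The family $T_\emptyset$ contains one positive multiple of $v_{\tau,z}$ for each $\tau\in\operatorname{Box}(\pi)$. Write this multiple as $v_{\tau,z}/w^\pi_z(\tau)$, and put $w^\pi_z(\tau):=0$ for $\tau\notin\operatorname{Box}(\pi)$. The weights $w^\pi_z$ have been defined without reference to any row of $A$.

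Now fix a row $f$. For each node $\nu$ that is not a leaf, let $E_\nu$ be the set of critical indices for $f$ in the staircase at $\nu$. Declare the empty word *critical*, and declare $\nu i$ *critical* if $\nu$ is critical and $i\in E_\nu$. In the latter case, give $\nu i$ the label $(S(E_\nu,i),l,l')$, where $(l,l')$ is the type of $i$ at $\nu$. For a critical leaf $\sigma$, the labels of its nonempty prefixes form a pattern $\pi(\sigma)$.

**Lemma 13** *Let $f$ be a row of $A$.*

**(i)** *Each critical leaf $\sigma$ lies in $\operatorname{Box}(\pi(\sigma))$, and these boxes are pairwise disjoint.*

**(ii)** *Let $\sigma$ be a critical leaf, $z\in[K]$ and $w:=w_z^{\pi(\sigma)}$. Then*

$$\frac{f(v_{\sigma,z})}{w(\sigma)}\ \le\ \frac12\cdot\frac{f(v_{\tau,z})}{w(\tau)}\qquad\text{for all }\tau\in\operatorname{Box}(\pi(\sigma))\setminus\{\sigma\}. \tag{17}$$

**Proof.** (i) The first assertion holds because $i\in S(E_\nu,i)$. Two distinct critical leaves have prefixes $\nu i$ and $\nu j$, with distinct $i,j\in E_\nu$. The corresponding factors $S(E_\nu,i)$ and $S(E_\nu,j)$ of their boxes are disjoint.

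(ii) Consider the families $T_\nu$ built from $\pi(\sigma)$ and $z$. For each prefix $\nu$ of $\sigma$, let $u_\nu$ be the member of $T_\nu$ coming from the leaf $\sigma$. We show, by induction from $\sigma$ towards the empty word, that

$$f(u_\nu)\le\tfrac12f(u)\quad\text{for every other member } u \text{ of } T_\nu. \tag{18}$$

For $\nu=\sigma$ there is nothing to prove, and for $\nu=\emptyset$ this is (17).

Assume (18) for the prefix $\nu i$. Then (18) holds at $\nu$ for the members of $\theta_iT_{\nu i}$. Any other member of $T_\nu$ has the form $\theta_ju$, where $u\in T_{\nu j}$ and $j\in S(E_\nu,i)\setminus\{i\}$. In particular, $j\notin E_\nu$.

Since $f$ is nonnegative on $X$, the induction hypothesis implies that $u_{\nu i}$ minimizes $f$ over $T_{\nu i}$. The scalars at $\nu$ were chosen for the type of $i$, so (13) applies. With $\hat f$ taken in the staircase at $\nu$, we get

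$$f(u_\nu)=\theta_i\min_{T_{\nu i}}f\ \le\ r\,\theta_i\min_{T_{\nu i}}\hat f\ \le\ \frac rQ\,\theta_j\hat f(u)\ \le\ \frac{2r}Q\,f(\theta_ju)=\frac12f(\theta_ju).$$

The last inequality is (12) for the noncritical index $j$. ∎

### 3.2 Constructing the factorization

Let $A[Y]$ denote the submatrix of $A$ with columns in $Y$, and set

$$\Delta:=D\,t^{r+1},\qquad C:=(72r^3)^r.$$

**Proposition 14** *If $L\ge1$ and $|X|\ge\Delta^L$, there is a nonempty subfamily $Y$ of $X$ such that*

$$\operatorname{rank}_+A[Y]\le(C+1)\,2^{-L}\,|Y|.$$

**Proof.** Use the construction of Section 3.1 with $K:=t^{(r+1)L}$. Write $A[Y]=A'+A''$, where

$$A'(f,v_{\tau,z}):=\sum_{\sigma}\frac{f(v_{\sigma,z})}{w_z^{\pi(\sigma)}(\sigma)}\;w_z^{\pi(\sigma)}(\tau) \tag{19}$$

and the sum runs over the critical leaves $\sigma$ for $f$.

*The matrix $A'$.* For each pattern $\pi$ and each $z\in[K]$, consider the nonnegative row vector with entry $w_z^\pi(\tau)$ in column $v_{\tau,z}$, and entry zero in the columns $v_{\tau,z'}$ with $z'\ne z$. By (19), every row of $A'$ is a conic combination of these vectors. Therefore

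$$\operatorname{rank}_+A'\le(t/2)^LK. \tag{20}$$

*The matrix $A''$.* By Lemma 13 (i), at most one summand in (19) is nonzero. If $\tau$ is critical for $f$, only $\sigma=\tau$ can contribute, so $A''(f,v_{\tau,z})=0$. If $\tau$ is not critical, Lemma 13 (ii) gives

$$\tfrac12f(v_{\tau,z})\le A''(f,v_{\tau,z})\le f(v_{\tau,z}). \tag{21}$$

In particular, $A''$ is nonnegative.

Define the *signature* of a row $f$ as the list of the indices $\lambda(a_i)$ and $\lambda(b_i)$, over all $i\in[t]$ and all staircases of the tree. It determines the critical nodes and their labels. The list has $2(t+\dots+t^L)\le4t^L$ items. Each item $\lambda(u)$ is determined by the signs of the numbers $f_l\xi_l(u)\pm f_{l'}\xi_{l'}(u)$ with $l<l'$, which are at most $r^2$ linear functions of $f$. So the number of signatures is at most

$$(8r^2t^L+1)^r\le(9r^2t^L)^r. \tag{22}$$

Partition $A''$ into blocks, each formed by the rows with a given signature and the columns $v_{\tau,1},\dots,v_{\tau,K}$ of a given leaf $\tau$. We claim that every block has nonnegative rank at most $(8r)^r$.

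If $\tau$ is critical, the block is zero, so assume that it is not. If $\tau$ lies in none of the boxes $\operatorname{Box}(\pi(\sigma))$, the entries of the block are $f(v_{\tau,z})$. Otherwise they are

$$f\Big(v_{\tau,z}-\frac{w_z^{\pi(\sigma)}(\tau)}{w_z^{\pi(\sigma)}(\sigma)}\,v_{\sigma,z}\Big),$$

where $\sigma$ and $\pi(\sigma)$ are the same for all rows of the block. In both cases the block has rank at most $r$.

Let $\nu i$ be the shortest noncritical prefix of $\tau$, so that $i\notin E_\nu$, and let $l:=\lambda(a_i)$ in the staircase at $\nu$. These data are also the same for all rows of the block. As $v_{\tau,z}\in X_{\nu i}$, relations (12) and (21) give

$$\tfrac14|f_l|\,|\xi_l(v_{\tau,z})|\ \le\ A''(f,v_{\tau,z})\ \le\ 2\,|f_l|\,|\xi_l(v_{\tau,z})|.$$

The rows with $f_l=0$ vanish on the block. Divide each other row by $|f_l|/4$, and each column by $|\xi_l(v_{\tau,z})|>0$. The resulting entries lie in $[1,8]$, and the claim follows from Lemma 2.

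Summing over all blocks and using (22), we obtain

$$\operatorname{rank}_+A''\le(9r^2t^L)^r\cdot t^L\cdot(8r)^r=CK. \tag{23}$$

Since $K\le(t/2)^LK=2^{-L}|Y|$, the result follows from (20) and (23). ∎

This leads to our main result.

**Theorem 15** *Let $r\ge2$ and $\varepsilon_r:=1/\log_2(2Dt^{r+1})>0$, where $t=r^{10}$ and $D=D(r)$ is given by Proposition 8. Every nonnegative matrix $A$ of rank at most $r$, with $N$ columns and any number of rows, satisfies*

$$\operatorname{rank}_+A\le(5r)^{3r}N^{1-\varepsilon_r}.$$

**Proof.** We may assume that $A$ has no zero column. Let $L\ge0$ be the largest integer with $(2\Delta)^L\le N$. Then $2^{L+1}>N^{\varepsilon_r}$. If $L=0$, the trivial bound $\operatorname{rank}_+A\le N$ suffices.

If $L\ge1$, apply Proposition 14 and remove the columns in $Y$. Repeat this as long as at least $\Delta^L$ columns remain. The removed families together contribute at most $(C+1)2^{-L}N$ to the nonnegative rank. The remaining columns contribute at most $\Delta^L\le2^{-L}N$. Hence

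$$\operatorname{rank}_+A\le(C+2)\,2^{-L}N\le3C\,N^{1-\varepsilon_r}.$$

Finally, $3C\le(125r^3)^r$ for $r\ge2$. ∎

**Remark 16** All vectors and scalars in the proof are obtained from the data by field operations and comparisons. Hence, if $A$ is rational, the bound is attained by a factorization into nonnegative rational matrices.

## 4 Small Representations for Polytopes and Finite Varieties

**Corollary 17** *Let $d\ge1$ and $r:=d+1$. Every $d$-dimensional polytope $P$ with at most $N$ vertices, or with at most $N$ facets, satisfies*

$$\operatorname{xc}(P)\le(5r)^{3r}N^{1-\varepsilon_r}.$$

*In particular, $P$ has a semidefinite representation of at most this order.*

**Proof.** Apply Theorem 15 to the slack matrix or to its transpose, and use Theorem 1. A system of $k$ linear inequalities is a diagonal linear matrix inequality of order $k$. ∎

This applies to the polytope (2) for any finite set $F$. We now express the result in the quotient space used in [14]. Let $\mathcal B$ be a monomial basis of $\mathbb R[x_1,\dots,x_n]/\mathcal I$ containing $1$. For $y\in\mathbb R^{\mathcal B}$ and a polynomial $g$, let $g^Ty$ denote the scalar product of $y$ with the coefficient vector of the residue of $g$. Let $y_0$ be the entry of $y$ indexed by $1$.

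**Theorem 18** *Let $\mathcal I$ be radical with finite variety $V$, and let $F$ be a nonempty subset of $V\cap\mathbb R^n$. Let $\mathcal L$ be a space of real polynomials of dimension $r\ge2$ containing the constants. There are real polynomials $g_1,\dots,g_k$, nonnegative on $F$, with*

$$k\le(5r)^{3r}|F|^{1-\varepsilon_r}+2r,$$

*for which the following assertions hold.*

**(i)** *A polynomial $f\in\mathcal L$ is nonnegative on $F$ if and only if it is congruent modulo $\mathcal I$ to a conic combination of $g_1,\dots,g_k$.*

**(ii)** *For every $f\in\mathcal L$, the optimum value $p^*$ of (1) equals*

$$\min\ f^Ty\ \text{ s.t. }\ y\in\mathbb R^{\mathcal B},\ y_0=1,\ g_j^Ty\ge0\ \ (j=1,\dots,k). \tag{24}$$

**Proof.** (i) The nonnegative functions on $F$ induced by members of $\mathcal L$ form a polyhedral cone. Take finitely many generators of this cone as the rows of a matrix, which has $|F|$ columns and rank at most $r$. By Theorem 15, the cone lies in the conic hull of at most $(5r)^{3r}|F|^{1-\varepsilon_r}$ nonnegative functions on $F$.

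Extend these functions by zero on $V\setminus F$. Every function on $V$ that commutes with complex conjugation is interpolated by a real polynomial, so we obtain real polynomials $g_j$. In the same way, let $e$ be a real polynomial equal to $0$ on $F$ and to $1$ on $V\setminus F$. Add to the list the $2r$ polynomials $\pm e\varphi$, where $\varphi$ runs over a basis of $\mathcal L$. They vanish on $F$.

Let $f\in\mathcal L$ be nonnegative on $F$. Then $f-ef$ agrees on $V$ with a conic combination of the first polynomials, and $ef$ is a conic combination of the added ones. As $\mathcal I$ is radical, polynomials that agree on $V$ are congruent modulo $\mathcal I$. The converse implication is clear.

(ii) For $v\in F$, the vector of values at $v$ of the monomials in $\mathcal B$ is feasible for (24), with objective value $f(v)$. On the other hand, applying (i) to $f-p^*$ shows that $f^Ty\ge p^*$ for every feasible $y$. ∎

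By (i), applied to $1$ and to $f-p^*$, every member of $\mathcal L$ lies in the span of the $g_j$ modulo $\mathcal I$. Hence (24) can be written in the $k$ variables $g_j^Ty$ alone. For objectives of degree at most $d$ one has $r=\binom{n+d}{d}$. Thus, for fixed $n$ and $d$, the matrix inequalities of order $|V|$ in [14] can be replaced by $O(|F|^{1-\varepsilon_r})$ scalar inequalities. Unlike the construction in [14], ours uses the points of $F$ explicitly.

**Example 19** *The univariate case, continued.* Let $F\subseteq\mathbb R$ be any finite set, and let $\mathcal L$ consist of the polynomials of degree at most $d$, where $d\ge2$. Then $P_{\mathcal L}$ is a cyclic polytope with arbitrary nodes. Section 3 uses Proposition 8 only for subfamilies of the given family of vectors. By Example 5, we may therefore take $D=(2Q+3)^{4t}$, with $r=d+1$. This gives

$$\operatorname{xc}(P_{\mathcal L})\le(5r)^{3r}|F|^{1-\varepsilon},\qquad\text{where } 1/\varepsilon=O(d^{10}\log d).$$

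In general, our bound on $1/\varepsilon_r$ involves a Ramsey number for $2r$-uniform hypergraphs, which enters only through Lemma 7. We leave open whether (3) holds with $1/\varepsilon_r$ bounded by a polynomial in $r$, as it does in Example 19.
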